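# A Direct Proof of Strong Convergence for an Implicit Algorithm for Variational Inclusions in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ceng, Postolache and Yao proved strong convergence of an implicit viscosity algorithm for a system of variational inclusions in uniformly convex, 2-uniformly smooth Banach spaces. We give a short proof of their theorem under the same hypotheses on the operators, step sizes and coefficients. The limit is obtained by minimizing an asymptotic weighted mean of the squared distances to the iterates. No auxiliary path of fixed points, Banach limit or extraction of subsequences is used.

**Keywords:** system of variational inclusions; implicit iteration; viscosity approximation; asymptotic center; weighted mean

**MSC:** 47H05; 47H10; 47J25

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $X$. Given $A_1,A_2:C\to X$, $M_1,M_2:C\to 2^X$ and $\varsigma_1,\varsigma_2>0$, the general system of variational inclusions (GSVI) asks for $(x^*,y^*)\in C\times C$ with

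$$
\begin{cases}
0\in \varsigma_1(A_1y^*+M_1x^*)+x^*-y^*,\\
0\in \varsigma_2(A_2x^*+M_2y^*)+y^*-x^*.
\end{cases}\tag{1}
$$

When $A_1=A_2=A$, $M_1=M_2=M$ and $x^*=y^*$, this is the single inclusion $0\in Ax^*+Mx^*$.

Ceng, Wang and Yao [1] treated the corresponding system of variational inequalities in Hilbert spaces, and the note [2] shortened their proof. Qin et al. [3] studied (1) in Banach spaces, and Yao, Liou and Chen [4] studied an implicit iteration for pseudocontractions. Ceng, Postolache and Yao [5] proved that an implicit viscosity algorithm converges strongly to a solution of (1) constrained by a strict pseudocontraction. Their result is Theorem 1 below.

The established way to prove such a theorem, used in [5] and also in [6–8], has three stages. Here $W$ is a nonexpansive mapping and $f$ is a contraction.

1. The path $z_t=tf(z_t)+(1-t)Wz_t$ converges to some $x^*$ as $t\to0$. This is Reich's theorem [9] in the viscosity form of Xu [7]. Its proof minimizes an asymptotic distance, extracts a convergent subsequence, and shows that all cluster points coincide; see Morales [10] and the account in [11, Section 3].
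2. The iterates $x_n$ are compared with $z_t$. Letting first $n\to\infty$ and then $t\to0$, with uniform continuity of the duality mapping $j$, gives $\limsup_n\langle f(x^*)-x^*,j(x_n-x^*)\rangle\le0$.
3. A lemma on recursive inequalities gives $x_n\to x^*$.

In this paper the first two stages are replaced by one minimization, applied to the iterates themselves. We average the squared distances $\|x_i-y\|^2$ with weights supplied by the algorithm. Inequality (8) below forces the minimum over $y$ of the upper limit of these averages to be zero, and the same inequality then gives convergence of the whole sequence. Thus Reich's theorem is neither quoted nor reproved as an intermediate step. The estimates (7)–(16) of [5] are not needed either.

Several ingredients are classical. Asymptotic centers are due to Edelstein [12]. Minimizing an upper limit of squared distances and perturbing the minimizer toward the anchor is the idea of [9,10], where it is applied to the path. Selecting a fixed point among the minimizers by a nearest-point argument is also a familiar device. Weighted means of squared distances occur in nonlinear ergodic theory [13, Section 4.2], and the last step of our proof is Minty's argument [14]. The contribution here is the use of (8) together with the functional (9), for which we know no earlier source.

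## 2. Preliminaries

Throughout, $X$ is a real, uniformly convex, 2-uniformly smooth Banach space, and $C\subset X$ is nonempty, closed and convex. The normalized duality mapping $j$ satisfies $\langle a,j(a)\rangle=\|a\|^2=\|j(a)\|^2$. As in [5], $c>0$ is a smoothness constant of $X$, so that

$$
\|a+b\|^2\le\|a\|^2+2\langle b,j(a)\rangle+2c^2\|b\|^2,\qquad a,b\in X. \tag{2}
$$

This follows by subtracting the subgradient inequality $\|a-b\|^2\ge\|a\|^2-2\langle b,j(a)\rangle$ from the defining inequality $\|a+b\|^2+\|a-b\|^2\le2\|a\|^2+2c^2\|b\|^2$.

Apart from Banach's contraction principle, we use three textbook facts [15].

- **(P1)** Since $X$ is smooth, $j$ is single-valued, homogeneous and norm-to-weak\* continuous.
- **(P2)** Since $X$ is reflexive, a continuous convex function that tends to $\infty$ as $\|y\|\to\infty$ attains its minimum on every nonempty closed convex set.
- **(P3)** Since $X$ is strictly convex, a point strictly between two distinct points of a closed ball lies in the open ball. With (P2), this shows that a nonempty closed convex set has exactly one point nearest to any given point.

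We write $F(T)$ for the fixed point set of $T$. An operator $B:C\to X$ is *$\zeta$-inverse-strongly accretive*, where $\zeta>0$, if

$$
\langle Bx-By,j(x-y)\rangle\ge\zeta\|Bx-By\|^2,\qquad x,y\in C.
$$

A mapping $T:C\to C$ is a *$\lambda$-strict pseudocontraction* if $I-T$ is $\lambda$-inverse-strongly accretive. An operator $M:C\to2^X$ is *$m$-accretive* if $\langle a-b,j(x-y)\rangle\ge0$ whenever $a\in Mx$ and $b\in My$, and $I+\varsigma M$ has range $X$ for every $\varsigma>0$. Its resolvent is $J^M_\varsigma=(I+\varsigma M)^{-1}$.

The first lemma collects well-known facts; the assertion on $F(W)$ goes back to Bruck [16].

**Lemma 1.** *For $i=1,2$, let $M_i:C\to 2^X$ be $m$-accretive, let $A_i:C\to X$ be $\zeta_i$-inverse-strongly accretive, and let $0<\varsigma_i\le\zeta_i/c^2$. Let $T:C\to C$ be a $\lambda$-strict pseudocontraction, $0<\alpha<\min\{1,\lambda/c^2\}$ and $\mu\in(0,1)$. Then*

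$$
Q_i=J^{M_i}_{\varsigma_i}(I-\varsigma_iA_i),\quad Q=Q_1Q_2,\quad S=(1-\alpha)I+\alpha T,\quad W=\mu S+(1-\mu)Q
$$

*are nonexpansive self-mappings of $C$. If $\Omega:=F(T)\cap F(Q)\ne\emptyset$, then $F(W)=\Omega$, and this set is convex.*

**Proof.** If $a\in x+\varsigma M_ix$ and $b\in y+\varsigma M_iy$, accretivity gives $\|x-y\|^2\le\langle a-b,j(x-y)\rangle$. So each resolvent is a nonexpansive mapping from $X$ into $C$. If $B$ is $\zeta$-inverse-strongly accretive and $0<\varsigma\le\zeta/c^2$, then (2) gives

$$
\|(I-\varsigma B)x-(I-\varsigma B)y\|^2\le\|x-y\|^2-2\varsigma(\zeta-c^2\varsigma)\|Bx-By\|^2\le\|x-y\|^2 .
$$

Taking $B=A_i$ and $B=I-T$ proves the first assertion.

Clearly $\Omega\subset F(W)$. Let $Wx=x$ and $u\in\Omega$. Both $Sx$ and $Qx$ lie in the closed ball of radius $\|x-u\|$ about $u$, while their convex combination $x$ lies on its sphere. By (P3), $Sx=Qx=x$, so $x\in\Omega$.

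Finally, let $u,v\in F(W)$ and $z=(1-s)u+sv$ with $s\in(0,1)$. Both $z$ and $Wz$ lie in the closed balls about $u$ and $v$ of radii $s\|u-v\|$ and $(1-s)\|u-v\|$. The intersection of these balls is convex and, by the triangle inequality, lies on the sphere of the first. By (P3) it is a single point, so $Wz=z$. □

Given $\{\theta_n\}_{n\ge1}\subset(0,1)$ with $\sum\theta_n=\infty$, define the *means* of a real sequence $\{a_i\}_{i\ge0}$ by

$$
E_0[a_i]=a_0,\qquad E_n[a_i]=(1-\theta_n)E_{n-1}[a_i]+\theta_na_n. \tag{3}
$$

Here $i$ is the index being averaged. Thus $E_n[a_i]$ is a convex combination of $a_0,\dots,a_n$, with weights that depend only on $\{\theta_n\}$.

**Lemma 2.** *(i) If $a_n\to\ell$, then $E_n[a_i]\to\ell$.*

*(ii) If $b_n\le(1-\theta_n)b_{n-1}+\theta_na_n$ for all $n\ge1$, then $b_n\le E_n[a_i]+o(1)$.*

**Proof.** For fixed $m$, the total weight of $a_0,\dots,a_m$ in $E_n$ is $\prod_{l=m+1}^n(1-\theta_l)$, which tends to $0$. This gives (i). For (ii), subtract (3) and iterate to obtain $b_n-E_n[a_i]\le(b_0-a_0)\prod_{l=1}^n(1-\theta_l)$. □

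## 3. Main Results

**Theorem 1** ([5, Theorem 1]). *Let $X$ be a uniformly convex, 2-uniformly smooth Banach space and $C\subset X$ a nonempty closed convex set. Let $M_i,A_i,\varsigma_i,T,\alpha,\mu,Q,S$ be as in Lemma 1, with $\Omega=F(T)\cap F(Q)\neq\emptyset$. Let $f:C\to C$ be a contraction with coefficient $k\in[0,1)$, and let $V:C\to C$ be nonexpansive. Suppose that $\{\alpha_n\},\{\beta_n\},\{\delta_n\},\{\gamma_n\}\subset(0,1)$ satisfy*

- *(i) $\alpha_n+\delta_n+\beta_n+\gamma_n=1$ for all $n\ge1$;*
- *(ii) $\alpha_n\to0$ and $\beta_n/\alpha_n\to0$;*
- *(iii) $\gamma_n\to1$;*
- *(iv) $\sum_{n=1}^\infty\alpha_n=\infty$.*

*For every $x_0\in C$, the equations*

$$
\begin{cases}
y_n=J^{M_2}_{\varsigma_2}(x_n-\varsigma_2A_2x_n),\\
x_n=\alpha_nf(x_{n-1})+\delta_nx_{n-1}+\beta_nVx_{n-1}+\gamma_n\big[\mu Sx_n+(1-\mu)J^{M_1}_{\varsigma_1}(y_n-\varsigma_1A_1y_n)\big]
\end{cases}\tag{4}
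$$

*determine unique sequences in $C$. They converge strongly, $x_n\to x^*\in\Omega$ and $y_n\to y^*$, and*

- *(a) $(x^*,y^*)$ solves the GSVI (1);*
- *(b) $\langle(I-f)x^*,j(u-x^*)\rangle\ge0$ for all $u\in\Omega$.*

**Proof.** Put $g_n=\alpha_nf+\delta_nI+\beta_nV$. Then (4) reads

$$
x_n=g_n(x_{n-1})+\gamma_nWx_n,\qquad y_n=Q_2x_n. \tag{5}
$$

The mapping $x\mapsto g_n(x_{n-1})+\gamma_nWx$ is a contraction of $C$ into itself, so $x_n$ exists and is unique. Set

$$
\kappa=1-k,\qquad \theta_n=\frac{\kappa\alpha_n}{1-\gamma_n}\in(0,1).
$$

Then $g_n$ is Lipschitz with constant $k\alpha_n+\delta_n+\beta_n=(1-\gamma_n)(1-\theta_n)$. Also $\sum\theta_n=\infty$ by (iv). Let $E_n$ be the means (3) for this sequence.

*Step 1. The basic inequality.* Fix $u\in\Omega$ and write

$$
r_n=\|x_n-u\|,\qquad \sigma_n=\frac{\langle f(u)-u,j(x_n-u)\rangle}{\kappa},\qquad \varepsilon_n=\frac{\beta_n\|Vu-u\|}{\kappa\alpha_n}.
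$$

By (ii), $\varepsilon_n\to0$. By (5) and (i),

$$
x_n-u=\big(g_n(x_{n-1})-g_n(u)\big)+\gamma_n(Wx_n-Wu)+\alpha_n(f(u)-u)+\beta_n(Vu-u).
$$

Pair this with $j(x_n-u)$. The second term contributes at most $\gamma_nr_n^2$. Moving it to the left and dividing by $1-\gamma_n$ gives

$$
r_n^2\le(1-\theta_n)r_{n-1}r_n+\theta_n(\sigma_n+\varepsilon_nr_n). \tag{6}
$$

In particular $r_n\le(1-\theta_n)r_{n-1}+\theta_nL$, where $L=\|f(u)-u\|/\kappa+\sup_n\varepsilon_n$. Hence $r_n\le\max\{r_0,L\}$. So $\{x_n\}$ and its images under $f$, $V$ and $W$ are bounded, and (iii) yields

$$
\|x_n-Wx_n\|=\|g_n(x_{n-1})-(1-\gamma_n)Wx_n\|=O(1-\gamma_n)\to0. \tag{7}
$$

Now double (6) and use $2r_{n-1}r_n\le r_{n-1}^2+r_n^2$ to get

$$
r_n^2\le(1-\theta_n)r_{n-1}^2+\theta_n\big(2\sigma_n-r_n^2+2\varepsilon_nr_n\big).
$$

We keep the term $-r_n^2$ inside the bracket. Since $\varepsilon_nr_n\to0$, Lemma 2 gives, for each $u\in\Omega$,

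$$
\boxed{\,r_n^2+E_n[r_i^2]\le2E_n[\sigma_i]+o(1).\,} \tag{8}
$$

*Step 2. Choice of $x^*$.* Define

$$
\Phi(y)=\limsup_{n\to\infty}E_n\big[\|x_i-y\|^2\big],\qquad y\in C. \tag{9}
$$

The function $\Phi$ is convex. Because $\{x_i\}$ is bounded, $\Phi$ is Lipschitz on bounded sets and tends to $\infty$ as $\|y\|\to\infty$. By (P2), its minimizers on $C$ form a nonempty closed convex set $K$.

We have $\|x_i-Wy\|\le\|x_i-y\|+\|x_i-Wx_i\|$, so (7) gives $\|x_i-Wy\|^2\le\|x_i-y\|^2+o(1)$. By Lemma 2(i), $\Phi(Wy)\le\Phi(y)$, and hence $W(K)\subset K$.

Fix $u_0\in\Omega$ and let $x^*$ be the point of $K$ nearest to $u_0$. Since $Wx^*\in K$ and $\|Wx^*-u_0\|\le\|x^*-u_0\|$, uniqueness of the nearest point gives $Wx^*=x^*$. Thus $x^*\in\Omega$.

*Step 3. Convergence.* Take $u=x^*$ in Step 1. For $s\in(0,1)$, let $v_s=x^*+s(f(x^*)-x^*)\in C$. With $D=2c^2\|f(x^*)-x^*\|^2$, inequality (2) gives

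$$
\|x_i-v_s\|^2\le r_i^2-2s\kappa\sigma_i+Ds^2 .
$$

Take means and use $2E_n[\sigma_i]\ge E_n[r_i^2]-o(1)$, which follows from (8):

$$
E_n\big[\|x_i-v_s\|^2\big]\le(1-s\kappa)E_n[r_i^2]+Ds^2+o(1).
$$

Since $x^*$ minimizes $\Phi$, passing to upper limits gives

$$
\Phi(x^*)\le\Phi(v_s)\le(1-s\kappa)\Phi(x^*)+Ds^2 .
$$

Therefore $\kappa\Phi(x^*)\le Ds$ for every $s\in(0,1)$. So $\Phi(x^*)=0$, that is, $E_n[r_i^2]\to0$. By (8) again and the Cauchy–Schwarz inequality,

$$
r_n^2\le2E_n[\sigma_i]+o(1)\le\frac{2\|f(x^*)-x^*\|}{\kappa}\,E_n[r_i^2]^{1/2}+o(1)\to0 .
$$

Hence $x_n\to x^*$.

*Step 4. Properties of the limit.* By continuity, $y_n=Q_2x_n\to y^*:=Q_2x^*$, and $Q_1y^*=Qx^*=x^*$. By the definition of the resolvents, the identities $x^*=Q_1y^*$ and $y^*=Q_2x^*$ are the two inclusions in (1). This proves (a).

Let $u\in\Omega$ be arbitrary. The left side of (8) is nonnegative, and $\kappa\sigma_n\to\langle f(u)-u,j(x^*-u)\rangle$ by (P1). Lemma 2(i) therefore gives

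$$
\langle f(u)-u,j(x^*-u)\rangle\ge0 .
$$

Since $\Omega$ is convex, we may apply this to $u_s=x^*+s(u-x^*)$ for $s\in(0,1)$. Dividing by $s$ gives $\langle f(u_s)-u_s,j(x^*-u)\rangle\ge0$. Letting $s\to0$ proves (b). □

**Remark 1.** The bound $\varsigma_i\le\zeta_i/c^2$ enters [5, Theorem 1] through its reference to [5, Lemma 5]. The proof above includes the case of equality, whereas the derivation of (11) in [5] needs strict inequality.

The bound cannot simply be omitted. Take $X=C=\mathbb R$, $c=\lambda=1$, $M_i=0$, $A_i=I$, $T=0$, $\alpha=\mu=1/2$, $\varsigma_1=2$ and $\varsigma_2=5/2$. Then $Q=\frac32I$, $W=I$ and $\Omega=\{0\}$. For $f=V\equiv1$ and $x_0=1$ we get $x_n\equiv1$, and (a) fails.

Uniform convexity was used only through (P2) and (P3), and every 2-uniformly smooth Banach space is reflexive. Condition (iv) was used only to obtain $\sum\theta_n=\infty$. The same proof therefore gives the following.

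**Corollary 1.** *With its other hypotheses unchanged, Theorem 1 remains true if $X$ is strictly convex and 2-uniformly smooth, and (iv) is weakened to $\sum_{n=1}^\infty\alpha_n/(1-\gamma_n)=\infty$.*

The two corollaries of [5] are the case $A_1=A_2$, $M_1=M_2$ of Theorem 1 and its specialization to Hilbert spaces.

## 4. Conclusions

We have proved the convergence theorem of [5] from the single inequality (8). Its term $E_n[r_i^2]$ forces the minimum of $\Phi$ to vanish, and its term $r_n^2$ turns convergence in mean into strong convergence. The solution of the variational inequality (b) is constructed in the course of the argument, so its existence need not be known beforehand.

The convergence argument uses the algorithm only through (6) and $\|x_n-Wx_n\|\to0$. The explicit iteration $x_n=\alpha_nf(x_{n-1})+(1-\alpha_n)Wx_{n-1}$, with $\alpha_n\in(0,1)$ and $\sum\alpha_n=\infty$, also satisfies (6), with $\theta_n=\kappa\alpha_n$ and $\varepsilon_n=0$. In the spaces considered here, the same proof thus recovers the known strong convergence of that iteration [6,7] whenever $F(W)\ne\emptyset$ and $\|x_n-Wx_n\|\to0$.
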